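# In-Context Convergence of Deep Transformers: Gradient Training Learns Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on regression prompts are observed to match least squares. We prove that this behavior emerges from training a deep transformer with *softmax* attention. The model has one head per layer and untied weights, and all layers are trained together on the final prediction error. For stochastic gradient descent (SGD) with weight decay and positive semidefinite attention matrices, we obtain a guarantee with polynomial depth, training time and sample size. It requires no symmetry of the data, and the input distribution may change between prompts. On noiseless linear tasks, the loss falls below $\epsilon$ with a prompt length only logarithmic in $1/\epsilon$. On noisy or misspecified tasks with a common input covariance, the trained model attains the leading-order risk of least squares. For Gaussian inputs in dimension $d$, it reproduces the least-squares prediction for every label vector from just $d+1$ examples. For sign-symmetric inputs, we also determine the trajectory of plain gradient descent, without weight decay or constraints. The main tool is a conservation law across layers that rules out spurious stationary points.

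## 1 Introduction

Garg et al. [2] trained deep softmax transformers on prompts $(x_1,y_1,\dots,x_N,y_N,x_q)$ generated by random linear functions. The trained models tracked the least-squares estimator, and their error nearly vanished once $N$ reached the dimension. Suitable weights can be constructed by hand [3, 4], but this does not explain why training finds them.

Huang, Cheng and Liang [1] proved the first convergence theorem for in-context learning with softmax attention. Their model has one layer and their inputs come from an orthonormal dictionary, so the model succeeds by retrieving copies of the query. Later work treats Gaussian inputs and several heads, still with one layer [7, 8]. Least squares requires inverting the empirical covariance of each prompt, and the constructions of [4, 5] do this by iterating over layers.

Training through depth is much less understood. Gatmiry et al. [10] identify the stationary points and the convergence of multi-layer models as an open problem, and treat linear attention with tied weights. Goel et al. [9] observe that the multi-layer softmax analyses known to them train one layer at a time. We therefore ask:

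> *Does end-to-end gradient training of a **deep softmax** transformer produce least squares?*

We answer positively for the model obtained by stacking the layer of [1] with residual connections.

**Our Contributions.**

- **General tasks.** Every approximate stationary point in a fixed sublevel set of the regularized loss obeys a least-squares risk bound, and projected SGD finds such a point in polynomial time (Theorem 3.1). We allow non-Gaussian inputs, task-dependent covariances, noise and misspecification.
- **The shortest prompts.** After training on noiseless Gaussian tasks with any $N\ge d+1$, the network computes least squares with an intercept for all label vectors (Theorem 3.2). One layer of the same model needs $N=e^{\Omega(d)}$ to halve the trivial risk.
- **Plain gradient descent.** For sign-symmetric inputs, we analyze the algorithm of [1] without modification. It learns the eigendirections in stages, and every layer acquires a preconditioner adapted to the covariance (Theorem 3.3).

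To our knowledge, these are the first polynomial-time guarantees that joint training of a deep softmax transformer yields in-context least squares.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a tuple of matrices, $\|\theta\|^2$ is the sum of their squared Frobenius norms. We set $\|y\|_N^2=N^{-1}\sum_{i\le N}y_i^2$. The symmetric part of $G$ is $\operatorname{sym}G$, and $[G]_+$ is its Frobenius projection onto the symmetric positive semidefinite (PSD) cone. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants. We write $a=(1\pm\nu)b$ if $|a-b|\le\nu b$.

## 2 Problem Setup

### 2.1 In-Context Learning Framework

**Task Distribution.** A task $\mathcal D$ is a law of $(x,y)\in\mathbb R^d\times\mathbb R$. To form a prompt, we draw a random task and then $N+1$ independent pairs from it. The last pair is $(x_q,y_q)$, and its label is hidden. We also write $x_{N+1}=x_q$.

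Let $f_{\mathcal D}$ be the best affine predictor of $y$ under $\mathcal D$, and let $\xi=y-f_{\mathcal D}(x)$. Let $\Sigma_{\mathcal D}$ be the input covariance and $\check x=\Sigma_{\mathcal D}^{-1/2}(x-\mathbb E_{\mathcal D}x)$.

**Data Distribution.** Theorem 3.1 uses only the following condition.

**Assumption 2.1.** There are a nonzero PSD matrix $\Sigma_0$ and numbers $\kappa,K$ such that, almost surely,
$$\|x\|\le1,\qquad |y|\le1,\qquad \Sigma_0\preceq\Sigma_{\mathcal D}\preceq\kappa\Sigma_0,\qquad 1+\|\check x\|^2\le K .$$

Inverses and whitened vectors are taken on the range of $\Sigma_0$. A common input covariance gives $\kappa=1$. Linear images of the uniform distribution on a sphere or on the vertices of a cube have $K\le d+1$. The dictionary model of [1], with feature probabilities $p_k$, has $K=1/\min_kp_k$.

**Least Squares.** Let $\bar x,\bar y$ be the means of the $N$ examples, and set
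$$z_j=x_j-\bar x,\qquad \hat\Sigma=\frac1N\sum_{i\le N}z_iz_i^\top,\qquad h_0=\frac1N\sum_{i\le N}y_iz_i .$$
A least-squares slope solves $\hat\Sigma w_{\rm LS}=h_0$, and the corresponding prediction is $y_{\rm LS}=\bar y+w_{\rm LS}^\top z_q$.

### 2.2 Multi-Layer Transformer Architecture

The embedding $E^{(0)}$ has columns $(x_i,y_i)$ for $i\le N$, followed by $(x_q,0)$. Let $M$ delete the last column. For $l=1,\dots,L$,
$$E^{(l)}=E^{(l-1)}-W^VM(E^{(l-1)})\operatorname{softmax}\!\big(M(E^{(l-1)})^\top W_l^{KQ}E^{(l-1)}\big).$$
As in [1], $W^V=\operatorname{diag}(0_{d\times d},1)$ and $W_l^{KQ}=\operatorname{diag}(Q_l,0)$. Only the label row changes:
$$y_j^{(l)}=y_j^{(l-1)}-\sum_{i\le N}\operatorname{attn}_{ij}(Q_l)\,y_i^{(l-1)},\qquad \operatorname{attn}_{ij}(Q)=\frac{e^{x_i^\top Qx_j}}{\sum_{k\le N}e^{x_k^\top Qx_j}}.\tag{1}$$
The parameters are $\theta=(Q_1,\dots,Q_L)$ and the prediction is $\hat y=-y^{(L)}_{N+1}$. The case $L=1$ is exactly the model of [1].

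### 2.3 Training Settings

**Loss Function.** We use
$$F(\theta)=\tfrac12\mathbb E(\hat y-y_q)^2,\qquad J(\theta)=F(\theta)+\tfrac\mu2\|\theta\|^2 .$$
Let $\mathcal K$ be the cone of parameters with every $Q_l$ PSD. These are the matrices realizable by sharing keys and queries within a layer, as in [26].

**Training Algorithm.** Start at any $\theta^{(0)}\in\mathcal K$ with $J(\theta^{(0)})\le3$. For labels in $[-1,1]$, this includes $\theta^{(0)}=0$. Projected SGD updates all layers simultaneously:
$$Q_l^{(t+1)}=\big[(1-\eta\mu)Q_l^{(t)}-\eta\widehat\nabla_lF(\theta^{(t)})\big]_+ .\tag{2}$$
Here $\widehat\nabla F$ averages the gradients of $m$ fresh prompts. The output is a uniformly random one of $\theta^{(1)},\dots,\theta^{(T)}$. One accuracy parameter $0<\alpha\le c$ sets the hyperparameters:
$$L\ge\alpha^{-16},\quad \mu=\alpha^2L,\quad \eta=\alpha^3/L,\quad T=\lceil\alpha^{-14}\rceil,\quad m=\lceil\alpha^{-16}\rceil.\tag{3}$$

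**Definition 2.1.** A point $\theta\in\mathcal K$ is *$\alpha$-stationary* if $J(\theta)\le4$ and $\rho(\theta)\le\alpha^5$, where
$$\rho(\theta)^2=\frac1L\sum_{l\le L}\big\|\mu Q_l-[-\nabla_lF(\theta)]_+\big\|_F^2 .$$

The equation $\rho=0$ is the first-order optimality condition for $J$ on $\mathcal K$.

## 3 Main Results

To describe the trained network, put $n=L-1$ and define
$$w_0=0,\qquad w_l=w_{l-1}+Q_lh_{l-1},\qquad h_l=h_0-\hat\Sigma w_l,\qquad \tilde y=\bar y+w_n^\top z_q.\tag{4}$$
This is preconditioned gradient descent on the least-squares problem in the prompt.

### 3.1 In-Context Learning with General Tasks

Let $\mathcal V=\mathbb E[\xi^2(1+\|\check x\|^2)]$. The classical leading term in the excess risk of least squares is $\mathcal V/N$. For full-rank inputs and independent noise of variance $\sigma^2$, it equals $\sigma^2(d+1)/N$.

**Theorem 3.1 (General Tasks).** *Suppose Assumption 2.1 and (3) hold. Let $\gamma\in(0,1]$ and $N\ge C\kappa K\gamma^{-2}\log(K/\alpha)$.*

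1. *Training converges: with probability at least $1-C\alpha$, the output of (2) is $\alpha$-stationary.*
2. *Stationary points have small risk: every $\alpha$-stationary point satisfies*
$$\mathbb E(\hat y-y_q)^2\le\mathbb E\xi^2+(1+\gamma)\frac{\kappa\mathcal V}{N}+C\alpha\|\Sigma_0^{-1}\|_F .$$
3. *The network runs (4): at every $\alpha$-stationary point, $|\hat y-\tilde y|\le C\alpha^6\|y\|_N$ for all labels and all inputs in the unit ball.*

Take $\alpha=c\epsilon/\|\Sigma_0^{-1}\|_F$. The required depth, iteration count and number of training prompts are then polynomial in $\|\Sigma_0^{-1}\|_F/\epsilon$.

For noiseless affine tasks, $\xi=0$, so the loss is within $\epsilon$ of its global infimum. This needs only $N=O(\kappa K\log(K/\alpha))$, even when each prompt has its own input mean and covariance. In contrast, one trained linear attention layer fails under random covariances [6]. For noisy or nonlinear tasks with $\kappa=1$, the bound recovers the least-squares term up to the factor $1+\gamma$.

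### 3.2 In-Context Learning with the Shortest Prompts

We now take the Gaussian model of [2], with a general covariance.

**Theorem 3.2 (Least Squares from $d+1$ Examples).** *Let $x\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ and $\operatorname{tr}\Sigma\le1$. Let $y=w^\top x$, with an independent $w\sim\mathcal N(0,I)$ for each prompt. Fix $N\ge d+1$ and $\epsilon,\delta\in(0,1)$, and put*
$$\alpha=c\big(\epsilon\delta\lambda_{\min}(\Sigma)/N\big)^{15}.$$
*Divide all tokens by $B=C\log(N/\alpha)$ and train by (2)–(3) from zero. With probability at least $1-\delta$ over training and fresh inputs $x_1,\dots,x_N,x_q$,*
$$|\hat y-y_{\rm LS}|\le\epsilon\|y\|_N\qquad\text{simultaneously for all }y\in\mathbb R^N .$$

An affine fit is not determined by fewer than $d+1$ points. At this prompt length, $\hat\Sigma$ does not concentrate around $\Sigma$.

**In-context Learning Ability.** Training uses only noiseless linear labels, while the conclusion covers noisy, nonlinear and adversarial labels. In this sense the model has learned the estimator itself.

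**Remark (One layer does not suffice).** Take $L=1$, $x\sim\mathcal N(0,I)$ and $w\sim\mathcal N(0,I)$. For any $Q$, the mean squared error is $\mathbb E\|x_q-\sum_i\operatorname{attn}_{i,N+1}x_i\|^2$. Projecting onto $x_q/\|x_q\|$ and applying Jensen's inequality bounds it below by
$$\Big(\mathbb E\|x_q\|-\mathbb E\max_i x_i^\top x_q/\|x_q\|\Big)_+^2\ge\big(\sqrt{d-1}-\sqrt{2\log N}\big)_+^2 .$$
Predicting zero has error $d$, so halving that error requires $N=e^{\Omega(d)}$.

### 3.3 In-Context Learning with Plain Gradient Descent

Let $\|x\|\le1$, and let the covariance $\Sigma$ have eigenpairs $(\sigma_j,v_j)$ with $\sigma_1\ge\dots\ge\sigma_d>0$. Assume the law of $x$ is invariant under each reflection $I-2v_jv_j^\top$. Let $y=w^\top x$, where $w$ is independent of the inputs and $\mathbb Eww^\top=I$. Then $F=\sum_jF_j$, where $F_j$ is the loss on the task $w=v_j$.

**Theorem 3.3 (Stage-wise Convergence).** *Fix $\epsilon\in(0,1)$, and put $\chi=\sigma_1/\sigma_d$ and $\Lambda=\log(e/(\epsilon\sigma_d))$. Suppose*
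$$N\ge C\chi^{18}\Lambda^5/\sigma_d,\qquad L\ge L_0:=C\Lambda^8\sigma_d^{-19}\epsilon^{-2},\qquad 0<\eta\le c/(\Lambda L).$$
*Run $\theta^{(t+1)}=\theta^{(t)}-\eta\nabla F(\theta^{(t)})$ from zero over unconstrained matrices. Set $\tau=\eta nt$ and $T_*=\lceil(\eta n\epsilon\sigma_d^3)^{-1}\rceil$.*

1. *Every layer learns a preconditioner: for $t\le T_*$,*
$$Q_l^{(t)}=\sum_jq_{l,j}v_jv_j^\top,\qquad q_{l,j}=(1\pm0.1)\frac{\log(1+2\sigma_j^3\tau)}{2n\sigma_j}.$$
2. *The loss converges in stages: for $t\le T_*$,*
$$F_j(\theta^{(t)})=(1\pm0.1)\frac{\sigma_j}{2(1+2\sigma_j^3\tau)}.$$
*In particular, $F(\theta^{(T_*)})\le\epsilon$.*
3. *The solution tolerates covariate shift: at $t=T_*$, for any labels and any inputs in the unit ball with $\hat\Sigma\succeq a\Sigma$, $a>0$,*
$$|\hat y-y_{\rm LS}|\le\big(2(a\sigma_d)^{-1/2}\epsilon^{0.45a}+\epsilon\big)\|y\|_N .$$

Direction $j$ is learned around $\tau=\sigma_j^{-3}$. This parallels the finding in [1] that dominant features are learned first.

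## 4 Overview of the Analysis

### 4.1 Stability Through Depth

Weight decay gives $\sum_l\|Q_l\|_F=O(1/\alpha)$ and $\sum_l\|Q_l\|_F^2=O(1/(\alpha^2L))$. Each layer therefore attends almost uniformly, although the layers together have a large effect. Their first-order terms form (4).

A naive estimate would amplify the remainders by $e^{O(1/\alpha)}$. For PSD weights, however, each step of (4) is nonexpansive on the in-context residual. This keeps all our estimates polynomial (Lemma A.2).

### 4.2 A Conservation Law Across Layers

Even for (4), the loss is a nonconvex polynomial in $n$ noncommuting matrices. We study its stationary points through the following inequality.

**Proposition 4.1.** *Under (3), for any distribution of prompts with inputs in the unit ball and labels in $[-1,1]$, every $\alpha$-stationary point satisfies*
$$\mathbb E\big[(y_q-\tilde y)\,z_q^\top Hh_n\big]\le C\alpha\|H\|_F\qquad\text{for all }H\succeq0.\tag{5}$$

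The left side is the rate at which one extra step, with preconditioner $H$, would lower the loss.

Stationarity equates the projected negative gradient at layer $l$ with $\mu Q_l$. Weight decay makes this $O(\alpha)$ on average over layers, but only $O(\alpha\sqrt L)$ at a specified layer. We close the gap by showing that the norm of the projected gradient cannot grow appreciably with $l$. The reason is an exact identity: its increment before projection is orthogonal to $Q_l$ (Lemma B.1).

### 4.3 From Stationarity to Least Squares

Consider noiseless Gaussian tasks and let $\Delta=w-w_n$. Then $h_n=\hat\Sigma\Delta$ and $y_q-\tilde y=\Delta^\top z_q$. With $H=\Sigma^{-1}$, the left side of (5) is a positive multiple of $\mathbb E[\Delta^\top\hat\Sigma\Delta]$. So (5) forces the network to solve the regression problem in its prompt. Appendix B handles noise and varying covariances, and Appendix C handles the Gaussian tails.

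## 5 Additional Related Work

**In-Context Learning.** The correspondence between attention layers and preconditioned gradient steps comes from [4, 5], and [4] also expands softmax to first order. Ahn et al. [5] exhibit structured critical points of deep linear attention without proving convergence to them. Recent constructions show that deep softmax models can run iterative linear and kernel solvers [18, 19, 20].

**Training Dynamics of Transformers.** The closest convergence theorem is that of Gatmiry et al. [10]. It treats gradient flow for looped linear attention on isotropic Gaussian inputs, down to a loss level that decays like $N^{-1/2}$.

Bordelon, Letey and Pehlevan [11] derive asymptotic learning curves for deep linear attention, mainly with tied layers. The formulas in Theorem 3.3 agree with their infinite-depth, infinite-context formulas. Our contribution there is a proof for untied softmax layers at finite depth, prompt length and step size.

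Other analyses concern restricted linear attention models [12, 14], supervision by the iterates of an algorithm [13, 15], or limits of infinite width and depth [16, 17].

**Optimization of Residual Networks.** Our conservation law is a discrete, cone-constrained form of the constancy of the Hamiltonian in Pontryagin's principle. That viewpoint on residual networks appears in [21, 22]. Shamir [23] uses residual connections to compare stationary points with linear predictors. Restricting weights to stabilize the forward pass is an idea from [24]. Our descent estimate for projected SGD is standard [25].

## 6 Conclusions

We proved that end-to-end gradient training turns a deep softmax transformer into a least-squares learner, in polynomial time and down to the shortest prompts that determine the fit.

The results have limits. The polynomial exponents are large, and we have not optimized them. The value matrix and block structure are fixed as in [1]. The learned predictor is nearly affine in the query, because each layer stays close to uniform attention. Finally, we remove the PSD constraint and weight decay only under sign symmetry. We do not know whether plain gradient descent enjoys the general guarantee of Theorem 3.1.

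# Appendices

## A Preliminaries

Derivatives are taken in symmetric matrix directions. This suffices because $[G]_+=[\operatorname{sym}G]_+$, and because the full gradients in Appendix D are diagonal.

For $1\le R\le\sqrt L$, define the convex set $\Theta_R=\{\theta\in\mathcal K:\sqrt L\|\theta\|\le R\}$. On this set,
$$\sum_l\|Q_l\|_F\le R,\qquad \sum_l\|Q_l\|_F^2\le R^2/L\le1,\qquad \max_l\|Q_l\|_F\le R/\sqrt L.\tag{6}$$

### A.1 The Linear Recursion

Write $\Phi_{k,l}=(I-Q_k\hat\Sigma)\cdots(I-Q_{l+1}\hat\Sigma)$, with $\Phi_{l,l}=I$, and let $\Phi=\Phi_{n,0}$.

**Lemma A.1.** *If $\theta\in\Theta_R$ and $\operatorname{tr}\hat\Sigma\le1$, then*
$$w_{\rm LS}-w_l=\Phi_{l,0}w_{\rm LS},\qquad \|\Phi_{k,l}\|\le1+R,\qquad \|h_l\|\le\|\hat\Sigma^{1/2}w_{\rm LS}\|\le\|y\|_N.$$

*Proof.* The first identity follows from (4) and $h_0=\hat\Sigma w_{\rm LS}$. Next,
$$\hat\Sigma^{1/2}(I-Q_l\hat\Sigma)=(I-\hat\Sigma^{1/2}Q_l\hat\Sigma^{1/2})\hat\Sigma^{1/2},\qquad 0\preceq\hat\Sigma^{1/2}Q_l\hat\Sigma^{1/2}\preceq I.\tag{7}$$
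Hence $\|\hat\Sigma^{1/2}\Phi_{k,l}v\|\le\|\hat\Sigma^{1/2}v\|\le\|v\|$. The $k$th factor therefore moves the current vector by at most $\|Q_k\|\|v\|$, which gives the bound on $\Phi_{k,l}$. Finally, $h_l=\hat\Sigma\Phi_{l,0}w_{\rm LS}$, and the centered fitted values are an orthogonal projection of $y$. ∎

### A.2 Gradient Computations

**Lemma A.2.** *Let $\theta\in\Theta_R$ and let all inputs lie in the unit ball.*

*(a) The quantities $|\hat y|$, $|\tilde y|$, $\|\nabla_l\hat y\|_F$, $\|\nabla_l\tilde y\|_F$ and $\|\nabla_k\nabla_l\hat y\|$ are at most $CR\|y\|_N$.*

*(b) The quantities $|\hat y-\tilde y|$, $\|\nabla_l\hat y-\nabla_l\tilde y\|_F$ for $l\le n$, and $\|\nabla_L\hat y-\operatorname{sym}(h_nx_q^\top)\|_F$ are at most $CR^2L^{-1/2}\|y\|_N$.*

*Proof.* **Centering.** Let $\Pi$ subtract the mean of the first $N$ coordinates from all coordinates of a vector in $\mathbb R^{N+1}$, and let $V$ be its range. For $u\in V$, define
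$$(D(Q)u)_j=\sum_{i\le N}\operatorname{attn}_{ij}(Q)u_i,\qquad h(u)=\frac1N\sum_{i\le N}u_iz_i,\qquad (D_1(Q)u)_j=h(u)^\top Qz_j .$$
Attention weights sum to one. So (1) reads $y^{(l)}=(I-D(Q_l))\Pi y^{(l-1)}$.

Put $\|u\|_*=\|u\|_N+|u_{N+1}|$. Say that a linear map $Z$ on $V$ has *size* $b$ if $\|Zu\|_*\le b\|u\|_N$ for all $u\in V$. For $\|Q\|_F\le1$, we have $\operatorname{attn}_{ij}\le e^2/N$ and
$$\partial\operatorname{attn}_{ij}[H]=\operatorname{attn}_{ij}\Big(x_i-\sum_k\operatorname{attn}_{kj}x_k\Big)^\top Hx_j .$$
Differentiating once more shows that the first two derivatives of $D$, in unit directions, have size $C$. Also $D(0)=0$ on $V$, and $(D'(0)[H]u)_j=h(u)^\top Hx_j$. Thus $\Pi D'(0)=D_1$. By Taylor's theorem, $\Pi D(Q)-D_1(Q)$ has size $C\|Q\|_F^2$, and its derivative has size $C\|Q\|_F$.

**Interpolation.** For $\lambda\in[0,1]$, set
$$S_l=I-D_1(Q_l)-\lambda\big(\Pi D(Q_l)-D_1(Q_l)\big)\quad(l\le n),\qquad S_L=I-\lambda D(Q_L),$$
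and let $y_\lambda=-(S_L\cdots S_1\Pi y^{(0)})_{N+1}$. At $\lambda=1$ this is $\hat y$. At $\lambda=0$, induction shows that the state after $l\le n$ layers has entries $y_j^{(0)}-\bar y-w_l^\top z_j$, and that $h(\cdot)$ maps it to $h_l$. So at $\lambda=0$ we obtain $\tilde y$.

**Stability.** On the first $N$ coordinates, $D_1(Q_l)$ is the PSD matrix $(z_i^\top Q_lz_j/N)_{i,j}$, whose trace is at most one. Therefore $\|S_lu\|_N\le(1+C\|Q_l\|_F^2)\|u\|_N$ for $l\le n$. Also $\|S_Lu\|_N\le C\|u\|_N$. Each factor changes the last coordinate by at most $C\|Q_l\|_F\|u\|_N$. By (6), every product $U$ of consecutive factors satisfies
$$\|Uu\|_N\le C\|u\|_N,\qquad \|Uu\|_*\le CR\|u\|_* .$$

Now replace at most two factors in $y_\lambda$ by maps of given sizes. The result is bounded by $CR\|y\|_N$ times the product of those sizes. Indeed, the inserted maps depend only on the first $N$ coordinates, so only the outermost product $U$ contributes a factor $R$.

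**Conclusion.** The product rule now gives (a). For (b), the sizes of the maps $\partial_\lambda S_l$ sum to at most $C(R^2/L+R/\sqrt L)\le CR/\sqrt L$. For $l\le n$, the mixed derivative $\partial_\lambda\partial_{Q_l}S_l$ has size $CR/\sqrt L$. Integrating $\partial_\lambda y_\lambda$ and $\partial_\lambda\nabla_ly_\lambda$ over $[0,1]$ proves the first two bounds.

For the third, $\partial_L\hat y[H]=(D'(Q_L)[H]u)_{N+1}$, where $u$ is the state after $n$ layers at $\lambda=1$. Replacing $D'(Q_L)$ by $D'(0)$, and $u$ by its value at $\lambda=0$, gives $h_n^\top Hx_q$. The error is at most $C(R/\sqrt L+R^2/L)\|H\|_F\|y\|_N$. ∎

Let $f=\frac12(\hat y-y_q)^2$, $\tilde f=\frac12(\tilde y-y_q)^2$, $\tilde F=\mathbb E\tilde f$ and $Y=\|y\|_N+|y_q|$. The lemma implies
$$\|\nabla_lf\|_F,\ \|\nabla_k\nabla_lf\|\le CR^2Y^2,\tag{8}$$
$$|f-\tilde f|,\ \max_{l\le n}\|\nabla_lf-\nabla_l\tilde f\|_F\le CR^3L^{-1/2}Y^2.\tag{9}$$

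Define the adjoint vectors $p_l=(y_q-\tilde y)\Phi_{n,l}^\top z_q$. From (4), for $1\le l\le n$,
$$h_l=(I-\hat\Sigma Q_l)h_{l-1},\qquad p_{l-1}=(I-\hat\Sigma Q_l)p_l,\qquad -\nabla_l\tilde F=\operatorname{sym}\mathbb E[p_lh_{l-1}^\top].\tag{10}$$

### A.3 A Probabilistic Lemma for Prompts

**Lemma A.3.** *Let $\check x_1,\dots,\check x_N$ be i.i.d. with mean zero, identity covariance and $1+\|\check x_i\|^2\le K$. Let $s$ be their empirical mean and $W$ their centered empirical covariance. For $u\in(0,1]$, with probability at least $1-2Ke^{-Nu^2/(3K)}$,*
$$\|s\|\le u,\qquad\|W-I\|\le2u .$$

*Proof.* We use the matrix Chernoff bound [27, Theorem 1.1]. For i.i.d. $\phi_i\in\mathbb R^k$ with $\mathbb E\phi_i\phi_i^\top=I$ and $\|\phi_i\|^2\le K$, it gives
$$\mathbb P\Big(\Big\|N^{-1}\sum_i\phi_i\phi_i^\top-I\Big\|>u\Big)\le2ke^{-Nu^2/(3K)}.$$
Take $\phi_i=(1,\check x_i)$, so that $k=\mathbb E\|\phi_i\|^2\le K$. The deviation matrix has blocks $s$ and $W+ss^\top-I$. ∎

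## B Analysis for General Tasks

### B.1 Roadmap of the Proof

We first prove Proposition 4.1. We then show that SGD reaches $\alpha$-stationarity, and finally convert (5) into a risk bound. Sections B.2 and B.3 hold for any prompt distribution with inputs in the unit ball and labels in $[-1,1]$.

Throughout, $R=4/\alpha$. If $\theta\in\mathcal K$ and $J(\theta)\le4$, then $\sqrt L\|\theta\|\le\sqrt8/\alpha$, so $\theta\in\Theta_R$. Also $R^3/\sqrt L\le C\alpha^5$.

### B.2 Controlling Gradients Across Layers

Define $g_l=\operatorname{sym}\mathbb E[p_lh_l^\top]$ for $0\le l\le n$.

**Lemma B.1.** *For $\theta\in\Theta_R$ and $1\le l\le n$,*
$$\langle g_l-g_{l-1},Q_l\rangle=0,\qquad \|g_l-g_{l-1}\|_F\le CR^2\|Q_l\|_F,\qquad \|g_l+\nabla_lF\|_F\le C\alpha^5 .$$

*Proof.* For symmetric $H$, (10) gives
$$\langle g_l-g_{l-1},H\rangle=\mathbb E\big[p_l^\top(Q_l\hat\Sigma H-H\hat\Sigma Q_l)h_{l-1}\big].$$
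This vanishes at $H=Q_l$. Lemmas A.1 and A.2 give $\|p_l\|\le CR^2$ and $\|h_{l-1}\|\le1$, which proves the second claim. Finally,
$$g_l+\nabla_l\tilde F=\operatorname{sym}\mathbb E[p_l(h_l-h_{l-1})^\top]$$
has norm at most $CR^2\|Q_l\|_F\le CR^3/\sqrt L$. Apply (9). ∎

*Proof of Proposition 4.1.* Put $r_l=\|[g_l]_+-\mu Q_l\|_F$. Projection is nonexpansive, so Lemma B.1 and $\rho\le\alpha^5$ give
$$\sum_{l=1}^nr_l^2\le CL\alpha^{10}.$$
Consider
$$\psi(g)=\|[g]_+\|_F^2=\max_{Q\succeq0}\big(2\langle g,Q\rangle-\|Q\|_F^2\big).$$
The maximum is attained at $[g]_+$. Using $[g_l]_+$ as a candidate for $\psi(g_{l-1})$, and then the orthogonality in Lemma B.1,
$$\begin{aligned}\psi(g_l)-\psi(g_{l-1})&\le2\langle g_l-g_{l-1},[g_l]_+\rangle\\&=2\langle g_l-g_{l-1},[g_l]_+-\mu Q_l\rangle\le CR^2\|Q_l\|_F\,r_l .\end{aligned}$$
By Cauchy–Schwarz and (6), the right sides sum to at most $CR^3\alpha^5\le C\alpha^2$. Hence $\psi(g_n)\le\psi(g_l)+C\alpha^2$ for every $l\le n$. Averaging over $l$,
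$$\psi(g_n)\le\frac2n\sum_{l=1}^n\big(\mu^2\|Q_l\|_F^2+r_l^2\big)+C\alpha^2\le C(\alpha^4R^2+\alpha^{10}+\alpha^2)\le C\alpha^2 .$$
For $H\succeq0$, the left side of (5) equals $\langle g_n,H\rangle\le\langle[g_n]_+,H\rangle\le C\alpha\|H\|_F$. ∎

### B.3 Controlling Gradient Updates

**Lemma B.2.** *Under (3), the output of (2) is $\alpha$-stationary with probability at least $1-C\alpha$.*

*Proof.* By (8), $\nabla J$ is $\beta$-Lipschitz on $\Theta_R$ with $\beta=CLR^2$. Thus $\eta\beta\le1$ for small $\alpha$.

Consider a step from $\theta$ to $\theta^+$ with $J(\theta)\le4$. Let $G=(\theta-\theta^+)/\eta$ and $Z=\widehat\nabla F-\nabla F$. Projection onto a cone does not increase norms, so (8) gives
$$\sqrt L\|\theta^+\|\le\sqrt8/\alpha+C\eta LR^2\le R .$$
The whole step therefore lies in $\Theta_R$. The projection inequality gives $\langle\nabla J(\theta)+Z,G\rangle\ge\|G\|^2$. By smoothness,
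$$J(\theta^+)\le J(\theta)-\tfrac\eta4\|G\|^2+\eta\|Z\|^2.\tag{11}$$

The vector $v=G-\nabla J(\theta)-Z$ lies in the polar cone of $\mathcal K$ and is orthogonal to $\theta^+$. Hence $[\mu\theta^++v]_+=\mu\theta^+$. Moreover,
$$\mu\theta^++v=-\nabla F(\theta^+)+\big(\nabla J(\theta^+)-\nabla J(\theta)+G-Z\big).$$
Nonexpansiveness of the projection yields
$$\sqrt L\,\rho(\theta^+)\le2\|G\|+\|Z\|.\tag{12}$$

Let $t_0$ be the first time that $J$ exceeds $4$, and put $S=\eta\sum_{t<\min(t_0,T)}\|Z_t\|^2$. By (8) and (3),
$$\mathbb ES\le C\eta TLR^4/m\le C\alpha .$$
So $S\le1$ with probability at least $1-C\alpha$. On this event, summing (11) shows that $t_0>T$ and $\eta\sum_{t<T}\|G_t\|^2\le16$. Then (12) gives $\sum_{t=1}^T\rho(\theta^{(t)})^2\le130\alpha^{-3}$. At most $130\alpha^{-13}\le130\alpha T$ iterates have $\rho>\alpha^5$. ∎

### B.4 Proof of Theorem 3.1

Item 1 is Lemma B.2, and item 3 is Lemma A.2(b). For item 2, it suffices to treat $\gamma\le c$ and obtain the factor $1+C\gamma$, since we may then rescale $\gamma$.

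Condition on the task and its $N$ examples. Write $\Sigma=\Sigma_{\mathcal D}$, let $w$ be the slope of $f_{\mathcal D}$, and take $s,W$ as in Lemma A.3. Define
$$e=\Sigma^{1/2}(w-w_n),\qquad\zeta=\frac1N\sum_i\check x_i\xi_i,\qquad\bar\xi=\frac1N\sum_i\xi_i,\qquad b=s^\top e+\bar\xi .$$
Substitution in (4) gives
$$y_q-\tilde y=\xi_q+e^\top\check x_q-b,\qquad z_q=\Sigma^{1/2}(\check x_q-s),\qquad h_n=\Sigma^{1/2}(We+\zeta-\bar\xi s).$$
The residual $\xi$ is orthogonal to affine functions of $x$. Thus the conditional excess risk of $\tilde y$ is $\mathcal E=\|e\|^2+b^2$. The same orthogonality gives
$$\mathbb E(\|\zeta\|^2+\bar\xi^2)=\mathcal V/N.\tag{13}$$

Choose $H=\Sigma_0^{-1}$ and let $\Gamma=\Sigma^{1/2}H\Sigma^{1/2}$, so that $I\preceq\Gamma\preceq\kappa I$. Write $\langle u,v\rangle_\Gamma=u^\top\Gamma v$. Averaging the integrand of (5) over the query gives
$$X=\langle e+bs,\ We+\zeta-\bar\xi s\rangle_\Gamma .$$

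Let $\mathcal G$ be the event of Lemma A.3 with $u=\gamma/\sqrt\kappa$. The assumption on $N$ gives $\mathbb P(\mathcal G^c)\le\alpha^3$. On $\mathcal G$,
$$\|bs\|_\Gamma+\|(W-I)e-\bar\xi s\|_\Gamma\le3\gamma(\|e\|_\Gamma+|\bar\xi|).$$
Since $\langle e,e+\zeta\rangle_\Gamma\ge\frac12\|e\|_\Gamma^2-\frac12\|\zeta\|_\Gamma^2$, it follows that
$$X\ge(\tfrac12-C\gamma)\|e\|_\Gamma^2-(\tfrac12+C\gamma)\|\zeta\|_\Gamma^2-C\gamma\bar\xi^2 .$$
Also $|b|\le\gamma\|e\|+|\bar\xi|$, so $\mathcal E\le(1+2\gamma)(\|e\|_\Gamma^2+\bar\xi^2)$. Combining these bounds, there is a deterministic $a\in(0,4]$ such that
$$\mathcal E\le aX+(1+C\gamma)\kappa(\|\zeta\|^2+\bar\xi^2)\qquad\text{on }\mathcal G.$$

On every prompt, Lemmas A.1 and A.2 give $\mathcal E\le CR^2$ and $|X|\le CR\|H\|_F$. Since $\|H\|_F\ge1$, the event $\mathcal G^c$ contributes at most $C\alpha\|H\|_F$ to either expectation. Now (5) and (13) yield
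$$\mathbb E\mathcal E\le(1+C\gamma)\kappa\mathcal V/N+C\alpha\|H\|_F .$$
By (9), replacing $\tilde y$ by $\hat y$ adds at most $C\alpha^5$. ∎

## C Analysis for the Shortest Prompts

We work with the rescaled tokens. Their input covariance is $\Sigma'=\Sigma/B^2$, and still $y=w^\top x$. Put $\sigma=\lambda_{\min}(\Sigma')$ and $R=4/\alpha$.

### C.1 Reduction to Bounded Prompts

Let $\mathcal B$ be the event that all $N+1$ inputs lie in the unit ball and all $N+1$ labels lie in $[-1,1]$.

Before rescaling, Gaussian tail bounds give $\|x\|^2\le Cu$ and $|y|\le\sqrt{2u}\|x\|$ with probability at least $1-3e^{-u}$, for $u\ge1$. Taking $u=40\log(N/\alpha)$ shows that $\mathbb P(\mathcal B^c)\le\alpha^{32}$.

Training uses at most $4\alpha^{-30}$ prompts. It can therefore be coupled to training on prompts conditioned on $\mathcal B$, with failure probability at most $4\alpha^2$. By Lemma B.2 and Proposition 4.1, with probability at least $1-C\alpha$ the output lies in $\Theta_R$ and satisfies (5) for the conditioned distribution. Fix such an output.

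### C.2 Proof of Theorem 3.2

Take $H=(\Sigma')^{-1}$, so that $\|H\|_F\le\sqrt d/\sigma$. The integrand of (5) is
$$X=w^\top\Phi^\top z_qz_q^\top H\hat\Sigma\Phi w ,$$
and $\mathbb E[X\mathbf 1_{\mathcal B}]\le C\alpha\|H\|_F$.

Let $\mathcal A=\{\operatorname{tr}\hat\Sigma\le1\}$, which contains $\mathcal B$. On $\mathcal A$ we have $\|\Phi\|\le1+R$. By Cauchy–Schwarz,
$$\mathbb E[|X|\mathbf 1_{\mathcal A\setminus\mathcal B}]\le CR^2d\,\|H\|_F\,\alpha^{16}.$$

A Gaussian sample mean is independent of the sample covariance. Hence $z_q$ is independent of $(\hat\Sigma,w)$, and its covariance is $(1+1/N)\Sigma'$. Both $\Phi$ and $\mathcal A$ depend only on $\hat\Sigma$. Therefore
$$(1+1/N)\,\mathbb E\big[\mathbf 1_{\mathcal A}\|\hat\Sigma^{1/2}\Phi\|_F^2\big]=\mathbb E[X\mathbf 1_{\mathcal A}]\le C\alpha d^{3/2}/\sigma.\tag{14}$$

Next, $N\hat\Sigma$ has the law of $(\Sigma')^{1/2}G^\top G(\Sigma')^{1/2}$, where $G$ is an $(N-1)\times d$ standard Gaussian matrix. Let $G_0$ consist of its first $d$ rows. Then $\|G_0^{-1}\|_F^2=\sum_i d_i^{-2}$, where $d_i$ is the distance from row $i$ to the span of the others. Each $d_i$ is distributed as the absolute value of a standard Gaussian. With probability at least $1-\delta/4$, all of them exceed $\delta/(4d)$, and then
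$$\lambda_{\min}(\hat\Sigma)\ge\lambda_0:=\frac{\sigma\delta^2}{16d^3N}.$$

By (14) and Markov's inequality, $\mathbf 1_{\mathcal A}\|\hat\Sigma^{1/2}\Phi\|_F^2\le C\alpha d^{3/2}/(\sigma\delta)$ with probability at least $1-\delta/4$. Suppose both events hold and the test inputs lie in the unit ball. For every label vector, Lemma A.1 gives
$$|\tilde y-y_{\rm LS}|=|z_q^\top\Phi w_{\rm LS}|\le\frac{2}{\lambda_0}\|\hat\Sigma^{1/2}\Phi\|_F\|y\|_N\le\frac{Cd^{15/4}N\sqrt\alpha}{\sigma^{3/2}\delta^{5/2}}\|y\|_N .$$
Since $d<N$ and $B^3\le C(N/\alpha)^{1/6}$, the coefficient is at most $CN^5(\delta\lambda_{\min}(\Sigma))^{-5}\alpha^{1/3}\le\epsilon/2$. Lemma A.2(b) adds at most $C\alpha^6\le\epsilon/2$. The total failure probability is at most $\delta/2+C\alpha\le\delta$. ∎

## D Analysis for Plain Gradient Descent

### D.1 Roadmap of the Proof

The loss is invariant under conjugating every $Q_l$ by the same reflection $I-2v_jv_j^\top$. To see this, reflect the inputs and $w$, and note that the loss depends on $w$ only through $\mathbb Eww^\top$. At a point that is diagonal in the basis $(v_j)$, the full gradient is therefore diagonal. So all iterates are diagonal.

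Let $q_{l,j}$ be the diagonal entries, and put
$$A_j=\sigma_j\sum_{l\le n}q_{l,j},\qquad G_{l,j}=-\partial F/\partial q_{l,j},\qquad \nu=c_0/\Lambda .$$
We first fix a small absolute constant $c_0$. The constants in the theorem are chosen afterwards, so that in particular $\eta n\le\nu$.

**Induction Hypothesis D.1.** *For all $l\le L$ and $j\le d$, $\;G_{l,j}=(1\pm\nu)\sigma_j^2e^{-2A_j}$.*

We show that the hypothesis at earlier iterations determines the current weights, and that these weights imply the hypothesis at the current iteration.

### D.2 Controlling the Weights

**Lemma D.1.** *Let $t\le T_*$, and suppose the hypothesis holds before iteration $t$. Then at iteration $t$,*
$$\sigma_jq_{l,j}=(1\pm3\nu)A_j/n,\qquad e^{2A_j}=1+(1\pm C\nu)\,2\sigma_j^3\tau.\tag{15}$$

*Proof.* Summing the updates shows that, for fixed $j$, every $q_{l,j}$ is within a factor $1\pm\nu$ of the same nonnegative number. This proves the first claim. Each step increases $A_j$ by $(1\pm\nu)\eta n\sigma_j^3e^{-2A_j}\le2\nu$. It therefore increases $e^{2A_j}$ by $(1\pm C\nu)2\eta n\sigma_j^3$. Sum over the steps. ∎

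Since $\tau\le2/(\epsilon\sigma_d^3)$ and $\sigma_j\le1$, (15) implies
$$0\le A_j\le C\Lambda,\qquad e^{A_i-A_j}\le2\chi^{3/2},\qquad \sigma_j^2e^{-2A_j}\ge c\epsilon\sigma_d^5.\tag{16}$$
As $d\le1/\sigma_d$, it also gives $\theta\in\Theta_R$ with $R=C\Lambda\sigma_d^{-3/2}$.

### D.3 Controlling Gradient Updates

**Lemma D.2.** *Under the conditions of Lemma D.1, the hypothesis holds at iteration $t$, and $F_j=(1\pm\nu)\sigma_je^{-2A_j}/2$.*

*Proof.* Let $\gamma=c_1\chi^{-9}\Lambda^{-2}$, with $c_1$ small relative to $c_0$. Apply Lemma A.3 with $K=2/\sigma_d$. Outside an event of probability $L_0^{-1/2}$,
$$\|\hat\Sigma-\Sigma\|\le2\gamma\sigma_1,\qquad\|\bar x\|^2\le\gamma\sigma_1.\tag{17}$$

Define the diagonal matrices $P_l=\exp(-\sum_{k\le l}Q_k\Sigma)$ for $l\le n$. By (15), the logarithm of the $j$th entry is within $3\nu A_j=O(1)$ of $-lA_j/n$. Hence (16) gives $\|P_l^{-1}\|\|P_{l-1}\|\le C\chi^{3/2}$. Write
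$$I-Q_l\hat\Sigma=P_l(I+Z_l)P_{l-1}^{-1},\qquad Z_l=P_l^{-1}\big(I-Q_l\hat\Sigma-e^{-Q_l\Sigma}\big)P_{l-1}.$$
We have $\|Q_l\|\le C\Lambda/(n\sigma_d)$ and $\|Q_l\Sigma\|\le C\Lambda/n$. On the event (17), it follows that
$$\sum_l\|Z_l\|\le C\omega,\qquad\omega:=\chi^{5/2}\Lambda\gamma+\chi^{3/2}\Lambda^2/n\le1 .$$
Multiplying the factors gives
$$\Phi_{k,l}=P_k(I+O(\omega))P_l^{-1}.\tag{18}$$

For $l\le n$, average (10) over $w$ and $x_q$ and apply (9):
$$G_{l,j}=\mathbb E\big[v_j^\top\Phi_{n,l}^\top(\Sigma+\bar x\bar x^\top)\Phi\,\Phi_{l-1,0}^\top\hat\Sigma v_j\big]+O(R^3/\sqrt L).$$
In the same way, Lemma A.2 gives
$$G_{L,j}=\mathbb E\big[v_j^\top\Sigma\Phi\Phi^\top\hat\Sigma v_j\big]+O(R^3/\sqrt L),$$
$$2F_j=\mathbb E\big[v_j^\top\Phi^\top(\Sigma+\bar x\bar x^\top)\Phi v_j\big]+O(R^3/\sqrt L).$$

On the event (17), substitute (18) into the first integrand. Its main term is $\sigma_j^2e^{-2A_j}e^{\sigma_jq_{l,j}}$, where $e^{\sigma_jq_{l,j}}=1+O(\omega)$. By (16), its error is at most
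$$C\omega\sigma_1^2\|P_l^{-1}\|\|P_{l-1}\|\|P_n\|^2\le C\omega\chi^{13/2}\sigma_j^2e^{-2A_j}.$$
The other two integrands have main terms $\sigma_j^2e^{-2A_j}$ and $\sigma_je^{-2A_j}$, and obey the same relative error bound. Our choices of $\gamma$ and $L$ give
$$C\omega\chi^{13/2}=C(\chi^9\Lambda\gamma+\chi^8\Lambda^2/n)\le\nu/2 .$$

Outside the event (17), Lemma A.1 bounds each integrand by $CR^3$. All additive errors together are thus at most $CR^3/\sqrt{L_0}$. By (16), this is at most $(\nu/2)\sigma_j^2e^{-2A_j}$ when the constant in $L_0$ is large enough. ∎

### D.4 Proof of Theorem 3.3

The premise of Lemma D.1 is vacuous at $t=0$, so both lemmas hold for every $t\le T_*$ by induction. Concavity of the logarithm and (15) give
$$2A_j=(1\pm C\nu)\log(1+2\sigma_j^3\tau).$$
Together with (15) and Lemma D.2, this proves the formulas in items 1 and 2. At $t=T_*$ we have $\sigma_j^3\tau\ge1/\epsilon$, so $F\le\epsilon\sum_j\sigma_j\le\epsilon$.

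For item 3, the matrix $\hat\Sigma^{1/2}Q_l\hat\Sigma^{1/2}$ has the same eigenvalues as $Q_l^{1/2}\hat\Sigma Q_l^{1/2}\succeq aQ_l\Sigma$. By item 1, they are at least $0.45a\log(1/\epsilon)/n$. Thus (7) gives $\|\hat\Sigma^{1/2}\Phi\hat\Sigma^{-1/2}\|\le\epsilon^{0.45a}$. By Lemma A.1,
$$|\tilde y-y_{\rm LS}|\le\|\hat\Sigma^{-1/2}z_q\|\,\epsilon^{0.45a}\|y\|_N\le2(a\sigma_d)^{-1/2}\epsilon^{0.45a}\|y\|_N .$$
Finally, Lemma A.2(b) gives $|\hat y-\tilde y|\le CR^2L^{-1/2}\|y\|_N\le\epsilon\|y\|_N$. ∎
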